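\documentclass[12pt]{article}
\usepackage{amsmath}

\begin{document}

\title{Long and short codewords in the same Huffman code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_m^+$ ($P_m^-$) be the probability that a binary Huffman codeword
is more than $m$ bits longer (shorter) than the self-information of its
letter. Schack proved that $P_m^+=O(2^{-cm})$, with $c\approx2.27$, and
that $P_m^-<2^{-m}$. We determine, up to a shift of three bits and a
factor of eight, which pairs of functions $P^+,P^-$ belong to the same
code. It follows that some countable source of finite entropy has a
Huffman code with $P_m^+\geq2^{-am-O(1)}$ and $P_m^-\geq2^{-bm-O(1)}$
for all $m\geq0$ if and only if $a>c$, $b>1$, and
$(a-c)^{-1/2}+(b-1)^{-1/2}\leq(c+1)^{-1/2}$. The same condition governs
finite sources on long ranges of $m$. For $a=b$ the threshold is about
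$14.74$. An example shows that neither this condition nor Schack's
exponent $c$ carries over to optimal alphabetic codes.
\end{abstract}

\section*{Introduction}

A Maxwell demon that observes a state of probability $p_i$ can gain
work $-\log p_i$, in units of $k_BT\ln2$, and must later spend $l_i$
units to erase an $l_i$-bit record \cite{Bennett,Zurek}. Its loss in
that cycle is the {\it excess\/} $x_i=l_i+\log p_i$. A Huffman code
\cite{Huffman} makes the mean loss as small as possible, but single
cycles can still bring arbitrarily large losses or gains
\cite{Katona}. Schack \cite{Schack} showed that both are rare. The
probabilities $P_m^+$ of $x_i>m$ and $P_m^-$ of $x_i<-m$ satisfy
\[
P_m^+<2^{-c(m-2)+2},\qquad P_m^-<2^{-m},\qquad
c=\frac{\log g}{1-\log g}\approx2.27,
\]
where $g=(1+\sqrt5)/2$ and logarithms are binary.

Taken one at a time, these exponents cannot be raised, as one sees from
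Fibonacci sources and two-letter sources. Other sharp bounds are known
for the longest codeword \cite{AbuMostafa}, for the mean excess
\cite{Mohajer}, and for codes that minimize the largest excess
\cite{Baer}. None of these results says how much one code can deviate
in {\it both\/} directions, and we know of no earlier treatment of that
question.

Here we answer it. Up to bounded errors, $-\log P_m^+$ and
$-\log P_m^-$ are the times at which a single walker on the real line
first passes $+m$ and $-m$, and every walk that obeys a simple step
rule comes from a Huffman code (Theorem~1). Schack's two bounds are the
walker's two speed limits. Since the walker cannot be on both sides at
once, there are further restrictions. One code can keep $P_m^+$ and
$P_m^-$ above constant multiples of $2^{-am}$ and $2^{-bm}$ exactly
when
\begin{equation}\label{region}
a>c,\qquad b>1,\qquad
\frac1{\sqrt{a-c}}+\frac1{\sqrt{b-1}}\leq\frac1{\sqrt{c+1}}
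\end{equation}
(Theorems~2 and~3). For $a=b$ this requires $a\geq14.74\ldots$, far
above either of Schack's exponents. If the two tails agree up to a
bounded shift, his exponential bounds even improve to Gaussian ones
(Corollary~3). Finally, Theorem~4 gives optimal order-preserving codes
with $(a,b)=(1.6,\,3.2)$. These violate both (\ref{region}) and
Schack's bound on $P_m^+$.

The walker faces a version of the linear search, or cow-path, problem
\cite{Beck}. The trade-off between searching to the left and to the
right was determined in parametric form by Angelopoulos
\cite{Angelopoulos}, building on Schuierer \cite{Schuierer}. The shape
of the curve in (\ref{region}), the analysis by turning points, and the
use of geometrically growing excursions belong to that theory. What is
new here is the correspondence with Huffman codes. We prove the search
estimates directly, because we need them on finite ranges and because
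our walker pays for every stop. The codes that realize the walks are
the familiar unary ones \cite{Humblet,Kato}.

\section*{Result}

A source has either finitely many letters, at least two, or countably
many letters and finite entropy. All $p_i$ are positive. By a {\it
Huffman code\/} we mean any binary prefix-free code of minimum average
length. For every real $m$ and either sign, put
$P_m^\pm=\sum_{i:\,\pm x_i>m}p_i$.

In the code tree, the {\it level\/} of a node is its distance from the
root, and its probability is the total probability of the leaves below
it. A Huffman tree has the {\it exchange property\/}: a node is at
least as probable as any node on a deeper level. This is clear if the
first node is an ancestor of the second. Otherwise a violation would
let us reduce the average length by exchanging the two subtrees.

We may number the letters so that $p_1\geq p_2\geq\cdots$ and
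$l_1\leq l_2\leq\cdots$. Also $\sum2^{-l_i}=1$, since otherwise some
length could be reduced without violating the Kraft inequality. Only
the lengths matter, so we use the canonical code \cite{Schwartz}, whose
$i$-th word consists of the first $l_i$ binary digits of
$\sum_{j<i}2^{-l_j}$. In its tree every non-terminal node has two
children, and the letters appear in order from left to right.

Let $w_k$ be the probability of the node $1^k$, and let {\it class\/}
$k$ consist of the letters whose codewords begin with exactly $k$ ones.
This class has probability $q_k=w_k-w_{k+1}$. For a finite source with
last codeword $1^L$, the classes are $0,\dots,L$, and we put $w_k=0$
for $k>L$.

{\parindent=0pt \parskip=6pt

{\it Lemma\/}: For each class $k$ one has $w_k\geq w_{k+1}+w_{k+2}$ and
$q_k\geq w_k/3$, and every letter $i$ of the class satisfies
$|x_i-k-\log w_k|\leq\log3$.

{\it Proof\/}: The last class of a finite source is the single leaf
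$1^L$, for which all claims are trivial. Any other class consists of
the leaves of the subtree rooted at $1^k0$. This node is on level
$k+1$, so the exchange property gives $q_k\geq w_{k+2}$, which is the
first claim.

Let $i$ be in class $k$, and write $r_i=2^{l_i}p_i$ and
$R=2^{k+1}w_{k+1}$. The leaves of the subtree rooted at $1^{k+1}$ come
after $i$, so they have levels at least $l_i$ and probabilities at most
$p_i$. On each level $l$ with $k+1\leq l\leq l_i$, this subtree
therefore has $2^{l-k-1}$ nodes, of total probability $w_{k+1}$. Each
of its nodes on level $l_i$ has probability at most $2p_i$, because it
is either a later leaf or the parent of two nodes deeper than $i$.
Hence $r_i\geq R/2$. If $l_i>k+1$, each of its nodes on level $l_i-1$
has probability at least $p_i$, and hence $r_i\leq2R$.

The number $\bar r=2^{k+1}q_k$ is the mean of the $r_i$ over the class,
with weights $2^{k+1-l_i}$. Thus $\bar r\geq R/2$, which is equivalent
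to $q_k\geq w_k/3$. If the class has one letter, then
$r_i/(2^kw_k)=2q_k/w_k$ lies in $[2/3,2]$. Otherwise all its letters
have $l_i>k+1$, so all the $r_i$, and $\bar r$, lie in $[R/2,2R]$. Then
$2^kw_k=(R+\bar r)/2$ lies in $[3R/4,3R/2]$, and $r_i/(2^kw_k)$ lies in
$[1/3,8/3]$. This proves the last claim.

{\it Definition\/}: A {\it walk\/} is a finite or infinite sequence of
at least two real {\it positions\/} $y_0=0,y_1,\dots$ with
\[
y_{k+1}-y_k\leq\frac1{c+1}=1-\log g .
\]
Position $y_k$ is reached at {\it time\/} $t_k=k-y_k$. The {\it passage
times\/} are $T^\pm(m)=\min\{t_k:\pm y_k>m\}$, where
$\min\emptyset=\infty$.

A step that changes the position by $z$ takes time $1-z\geq\log g$. A
{\it full step}, $z=1/(c+1)$, takes exactly $c$ times its length. A
downward step takes its length plus one. Every step satisfies
$1-z\geq cz$ and $1-z\geq-z$, so
\begin{equation}\label{speed}
t_k-t_j\geq\max\{c(y_k-y_j),\;y_j-y_k\}\qquad(j\leq k).
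\end{equation}
In particular, $T^+(m)\geq cm$ and $T^-(m)\geq m$.

{\it Definition\/}: A code and a walk {\it match\/} iff the letters can
be divided into classes, one for each index $k$ of the walk, such that
(i)~$|x_i-y_k|\leq3$ for all $i$ in class $k$; (ii)~class $k$ has
probability at least $2^{-t_k-3}$; and (iii)~the classes $k,k+1,\dots$
have total probability at most $2^{-t_k+3}$.

{\it Theorem 1\/}: Every Huffman code matches a walk. Every walk
matches a Huffman code of a source with one letter for each position.
For a matching pair, all real $m$, and both signs,
\begin{equation}\label{match}
2^{-T^\pm(m+3)-3}\leq P_m^\pm\leq2^{-T^\pm(m-3)+3}.
\end{equation}

{\it Proof\/}: If $\pm y_k>m+3$, all of class $k$ contributes to
$P_m^\pm$. No class before the first one with $\pm y_k>m-3$
contributes. Thus (i)--(iii) imply (\ref{match}).

Given a Huffman code, put $v_k=w_k+w_{k+1}/g$ for each class $k$. The
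lemma and the identity $g-1=1/g$ give
\[
gv_{k+1}=gw_{k+1}+w_{k+2}\leq w_k+(g-1)w_{k+1}=v_k .
\]
The numbers $t_k=\log(v_0/v_k)$ therefore increase by at least $\log g$
at each step, and $y_k=k-t_k$ is a walk. Since $w_k\leq v_k\leq gw_k$
and $w_0=1$, we have $|t_k+\log w_k|\leq\log g$. Conditions (i)--(iii)
now follow from the lemma, because $3g<8$.

Conversely, given a walk, let letter $k=0,1,\dots$ have probability
$p_k=2^{-t_k}/Z$, where $Z$ is the normalizing constant. From
$p_{k+1}\leq p_k/g$ we get $\sum_{j\geq k}p_j\leq g^2p_k$ and
$1\leq Z\leq g^2$. Give letter $k$ the codeword $1^k0$, omitting the
final $0$ for the last letter if there is one. Then $x_k-y_k$ equals
$1-\log Z$ or $-\log Z$, and (i)--(iii) hold with one letter in each
class.

It remains to check that this code is optimal. Both $p_{k+1}$ and
$\sum_{j\geq k+2}p_j$ are at most $p_k$. For a finite source, Huffman's
algorithm can therefore merge the letters one by one, starting from the
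end, and this yields our code. For an infinite source, the average
length is finite, and hence so is the entropy. Lump the letters after
$n$ into one. By the same argument, the unary code is optimal for the
lumped source. Any code for the infinite source yields a code for the
lumped source, of no greater average length, if we keep only the
shortest of the lumped codewords. Its average length is thus at least
$\sum_{k\leq n}(k+1)p_k$. Letting $n\to\infty$ completes the proof.

We first apply this to one threshold on each side.

{\it Corollary 1\/}: There is an absolute constant $K$ such that, for
all $m,n\geq0$, every Huffman code satisfies at least one of the two
lines
\begin{align*}
P_m^+&\leq K2^{-cm}, & P_n^-&\leq K2^{-n-(c+1)m};\\
P_m^+&\leq K2^{-cm-(c+1)n}, & P_n^-&\leq K2^{-n}.
\end{align*}
For each $m$, $n$, and either line, some finite source attains both
bounds of that line within an absolute constant factor.

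{\it Proof\/}: In a matching walk, let $j$ and $k$ be the first indices
with $y_j>m-3$ and $y_k<-(n-3)$. If one of them does not exist, the
corresponding tail is zero and the claim follows from (\ref{speed}) and
(\ref{match}). If $j\leq k$, then (\ref{speed}) gives $t_j\geq cy_j$
and $t_k\geq(c+1)y_j-y_k$, which yields the first line. If $k\leq j$,
then $t_k\geq-y_k$ and $t_j\geq cy_j-(c+1)y_k$, which yields the
second. To attain the first line, take full steps until $m+3$ is passed
and then one step to $-n-4$. To attain the second, do the same in the
opposite order.

The restriction becomes much stronger when all thresholds are
considered together.

{\it Theorem 2\/}: Suppose that $a,b>0$ do not satisfy (\ref{region}).
Then there is a constant $\kappa=\kappa(a,b)$ such that, for every
$C\geq1$ and every Huffman code, at least one of the inequalities
\begin{equation}\label{heavy}
P_m^+\geq2^{-am-C},\qquad P_m^-\geq2^{-bm-C}
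\end{equation}
fails for some $m\in[0,\kappa C]$.

{\it Proof\/}: Increasing $a$ or $b$ strengthens the claim. If
$a\leq c$, replace $a$ by $c+1$, and if $b\leq1$, replace $b$ by $2$.
Condition (\ref{region}) still fails. We may thus assume that
\begin{equation}\label{AB}
A=\frac{a-c}{c+1}\qquad\mbox{and}\qquad B=\frac{b-1}{c+1}
\end{equation}
are positive and that $\sigma=A^{-1/2}+B^{-1/2}>1$. Suppose that
(\ref{heavy}) holds on $[0,M+3]$, and put $D=C+3(a+b+1)$. By
(\ref{match}), a matching walk has
\[
T^+(m)\leq am+D,\qquad T^-(m)\leq bm+D\qquad(0\leq m\leq M).
\]
It suffices to bound $M/D$ in terms of $a$ and $b$. We may assume
$M>2D$.

Call $k\geq1$ an upper (lower) {\it record\/} if $y_k$ is larger
(smaller) than all earlier positions. Divide the sequence of records
into maximal {\it runs\/} of the same type, numbered $1,2,\dots$. Run
$1$ exists because $T^+(0)$ is finite. Regard the index $0$ as run $0$,
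of the type opposite to run $1$. Let $d_n$ be the supremum of $|y_k|$
over run $n$, and let $S_n=d_0+\dots+d_n$. Put $A_n=A$ for upper runs
and $A_n=B$ for lower runs.

Consider an upper run $n$ with $d_n\leq M$. Since $T^+(d_n)$ is finite,
there is an upper record beyond $d_n$. So runs $n+1$ and $n+2$ exist.
Before that record, the walk visits the endpoints of runs
$1,\dots,n+1$, which lie on alternate sides of $0$. By (\ref{speed}), a
descent from $d$ to $-d'$ takes time at least $d+d'$, and an ascent
from $-d'$ to $d$ takes time at least $c(d+d')$. Adding these times
gives $T^+(d_n)\geq(c+1)S_{n+1}+cd_n$. For a lower run, the same
argument gives $T^-(d_n)\geq(c+1)S_{n+1}+d_n$. Let $n_1$ be the first
index with $d_{n_1}>M$, or $\infty$ if there is none. We have shown
that
\begin{equation}\label{rec}
S_{n+1}\leq A_nd_n+D\qquad(0\leq n<n_1).
\end{equation}

Let $n_0$ be the first index with $S_{n_0}>2D$. It exists and is at
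most $n_1$: for finite $n_1$ because $M>2D$, and for infinite $n_1$
because $d_{n+2}>d_n$. Put $s_n=S_n-D$ and $E=\max\{A,B,1\}$. By
(\ref{rec}), $s_{n+1}\leq ES_n$. Hence $s_{n_0}\leq2ED$. Since
$S_n\leq2s_n$ for $n\geq n_0$, the ratios $\rho_n=s_n/s_{n-1}$ lie in
$(1,2E]$ for $n_0<n\leq n_1$. Moreover, (\ref{rec}) can be written as
\[
\frac1{\rho_n}+\frac{\rho_{n+1}}{A_n}\leq1\qquad(n_0<n<n_1).
\]
Take $n>n_0$ with $n+2\leq n_1$, and put $\xi=A_n^{-1/2}/\sigma$ and
$\eta=A_{n+1}^{-1/2}/\sigma$, so that $\xi+\eta=1$. Applying the
weighted inequality of arithmetic and geometric means at $n$ and at
$n+1$, we find
\[
(\eta\rho_n)^{-\eta}(\sigma^2\xi\rho_{n+1})^{\xi}\leq1,\qquad
(\xi\rho_{n+1})^{-\xi}(\sigma^2\eta\rho_{n+2})^{\eta}\leq1 .
\]
Their product is $\sigma^2(\rho_{n+2}/\rho_n)^\eta\leq1$, so
$\rho_{n+2}\leq\rho_n/\sigma^2$. The ratios stay in $(1,2E]$ and
$\sigma>1$. Therefore $n_1-n_0$ is at most a number $J$ that depends
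only on $a$ and $b$, and
\[
M<S_{n_1}\leq\bigl(1+(2E)^{J+1}\bigr)D .
\]

The next theorem shows that Theorem~2 extends to no other pair $(a,b)$,
not even to the boundary of the region.

{\it Theorem 3\/}: Suppose that $a,b$ satisfy (\ref{region}). Then
there are a constant $C$ and an infinite source with a Huffman code for
which (\ref{heavy}) holds for all $m\geq0$. With the same $C$, for
every $M\geq1$, there is a source of $O(M)$ letters with a Huffman code
for which (\ref{heavy}) holds on $[0,M]$.

{\it Proof\/}: Implied constants may depend on $a$ and $b$. Decrease
$a$ until the last inequality in (\ref{region}) is an equality, and
define $A,B$ by (\ref{AB}). Then $\xi=A^{-1/2}$ and $\eta=B^{-1/2}$
have sum $1$. Put
\[
\Lambda=\frac1{\xi\eta}\geq4,\qquad h_n=\xi^2\Lambda^n-n^2,\qquad
f_n=\eta\Lambda^n-n^2 .
\]
Choose $n_0$ so that $h_n$ and $f_n$ are positive and increasing for
$n\geq n_0-1$, and let $V_n=\sum_{j=n_0}^n(h_j+f_j)$. Since
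$\xi^2+\eta=1-1/\Lambda$, the exponential terms telescope, and
$V_n\leq\Lambda^n-\frac23n^3+O(1)$. Using also $1+\xi^2\Lambda=1/\eta$,
we obtain
\begin{equation}\label{slack}
\begin{aligned}
V_n&\leq Ah_n-\tfrac23n^3+O(n^2),\\
V_n+h_{n+1}&\leq Bf_n-\tfrac23n^3+O(n^2).
\end{aligned}
\end{equation}

The walk consists of rounds $n=n_0,n_0+1,\dots$. In round $n$ it takes
full steps until its position is at least $h_n$. It then steps down, in
order, to those points $-f_{n-1}-b^j$ ($j=0,1,\dots$) that lie above
$-f_n$, and finally to $-f_n$. The climb overshoots $h_n$ by less than
$1$. Since $b>1$, the round has $O(n)$ downward steps. Overshoots and
the unit charges for downward steps thus add only $O(n^2)$ to the time
elapsed by the end of round $n+1$.

Let $n$ be large. If $h_n\leq m<h_{n+1}$, the walk passes $m$ during
the climb of round $n+1$. By (\ref{slack}),
\[
T^+(m)\leq(c+1)V_n+cm+O(n^2)\leq(a-c)h_n+cm\leq am .
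\]
If $m=f_n+z<f_{n+1}$ with $z\geq0$, take the least $j\geq0$ with
$b^j>z$. Round $n+1$ stops at depth $\min\{f_n+b^j,f_{n+1}\}$, which
exceeds $m$ and is at most $f_n+bz+1$. By (\ref{slack}) again,
\[
T^-(m)\leq(c+1)(V_n+h_{n+1})+f_n+bz+O(n^2)\leq bf_n+bz=bm .
\]
The passage times are finite and nondecreasing, so $T^+(m)\leq am+O(1)$
and $T^-(m)\leq bm+O(1)$ for all $m\geq0$. Theorem~1 now supplies the
infinite source. For the finite one, stop the walk once it has passed
both $M+3$ and $-M-3$. This takes time $O(M)$, and hence $O(M)$ steps.

The tails just constructed are irregular, with long plateaus and large
drops. Some irregularity is unavoidable.

{\it Corollary 2\/}: If the excess of a Huffman code is unbounded both
above and below, then for either sign
\[
\limsup_{m\to\infty}\frac{-\log P_m^\pm}{m}\geq
\liminf_{m\to\infty}\frac{-\log P_m^\pm}{m}+c+1 .
\]
In particular, neither tail has the form $2^{-am+o(m)}$ with finite
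$a$.

{\it Proof\/}: By (\ref{match}) we may replace $-\log P_m^\pm$ by
$T^\pm(m)$. The walk is unbounded on both sides, so it has infinitely
many runs and $d_n\to\infty$. If an upper run $n$ ends at time $t$,
then $T^+(d_n-1)\leq t$. The walk goes below $0$ before it passes
$d_n$, so $T^+(d_n)\geq t+(c+1)d_n$ by (\ref{speed}). Divide by $d_n$
and let $n\to\infty$. Lower runs are treated in the same way.

{\it Corollary 3\/}: Let $\Delta\geq0$, and suppose that a Huffman code
has $P_{m+\Delta}^+\leq P_m^-$ and $P_{m+\Delta}^-\leq P_m^+$ for all
$m\geq0$. Then
\[
P_m^\pm\leq2^{-m^2/(\Delta+6)+O(m+1)}\qquad(m\geq0),
\]
where the implied constant depends only on $\Delta$. For $\Delta=9$
there is such a code with $P_m^\pm\geq2^{-O(m^2+1)}$.

{\it Proof\/}: Let $\mu(m)=\min\{T^+(m),T^-(m)\}$. The hypothesis and
(\ref{match}) give $T^\mp(m)\leq T^\pm(m+\Delta+6)+6$ for $m\geq0$.
By monotonicity and (\ref{speed}),
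\[
\mu(m+\Delta+6)+6\geq\max\{T^+(m),T^-(m)\}\geq\mu(m)+2m .
\]
Summing over multiples of $\Delta+6$ gives
$\mu(m)\geq m^2/(\Delta+6)-O(m+1)$, and (\ref{match}) gives the bound.

For the example, let round $n=1,2,\dots$ of a walk take full steps
until the position is at least $n$, and then one step to $-n$. Both
$m+3$ and $-m-3$ are passed by the end of round $\lfloor m\rfloor+4$,
which takes time $O(m^2+1)$. The next round lasts more than $6$ time
units, and until its end the walk stays in $[-m-6,m+6]$. Hence
$T^\pm(m+6)\geq T^\mp(m+3)+6$, and both claims follow from Theorem~1.

The lemma relied on the freedom to sort the letters. In an {\it
alphabetic\/} code, the codewords must follow a prescribed order of the
letters. The last example shows that this changes even the one-sided
exponent. We do not claim that its constants are the best possible.

{\it Theorem 4\/}: There is a constant $C$ such that, for every $M$,
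some finite ordered source has a binary alphabetic code of minimum
average length with
\[
P_m^+\geq2^{-1.6m-C},\qquad P_m^-\geq2^{-3.2m-C}\qquad(0\leq m\leq M).
\]

{\it Proof\/}: We use the theorem of Hu and Tucker \cite{HuTucker}.
Start with the sequence of letter weights. Among the pairs of nodes
with no unmerged letter between them, merge the leftmost pair of least
total weight, put the new node in the place of its left member, and
repeat. The theorem states that the levels of the letters in the
resulting tree are the codeword lengths of an optimal alphabetic code.

Put $W_0=u_0=1$, $W_{r+1}=2W_r+u_r$, and $u_{r+1}=W_r+u_r+1$. In terms
of Fibonacci numbers, $W_r=2F_{2r+1}-1$ and $u_r=2F_{2r}+1$, so both
are of order $g^{2r}$. Let $Q_0$ be a single letter of weight $1$. Let
$Q_{r+1}$ consist of two copies of $Q_r$ with a middle letter of weight
$u_r$ between them. Our source is $Q_n$, divided by its total weight
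$W_n$.

Suppose that each copy of $Q_r$ has been merged into one node and that
nothing else has been merged. This is true initially for $r=0$. The
sequence then consists of groups $W_r,u_r,W_r$, separated by letters of
weight greater than $W_r+u_r$. As long as some $u_r$ is unmerged, every
lightest admissible pair consists of such a letter and a neighboring
$W_r$. Once these merges are done, all nodes weigh at least $W_r$, so a
pair containing a separator weighs more than $2W_r+u_r$. The groups are
therefore completed next, and the supposition holds for $r+1$.

Thus the middle letter and one half of each $Q_{r+1}$ lie two levels
below its root, and the other half lies one level below. For
$0\leq i\leq j<n$, it follows that $\binom ji$ copies of $Q_{n-j}$ have
their roots on level $j+i$. Their middle letters have length $j+i+2$
and probability $u_{n-j-1}/W_n=2^{-2j\log g+O(1)}$. For $i=\alpha j$,
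these letters have excess $(1+\alpha-2\log g)j+O(1)$ and total
probability
\[
2^{-(2\log g-H(\alpha))j+O(\log(j+2))},
\]
where $H$ is the binary entropy function and the implied constants are
absolute. For $\alpha=3/4$, the excess is at least $0.3615j-O(1)$ and
the probability is at least $2^{-0.578j-O(1)}$. For $\alpha=1/10$, the
excess is at most $-0.288j+O(1)$ and the probability is at least
$2^{-0.92j-O(1)}$. In each case take for $j$ the least multiple of $20$
for which the bound on the excess lies beyond $\pm m$. Then $j<n$ for
all $m\leq M$ if $n$ is large enough. Since $0.578/0.3615<1.6$ and
$0.92/0.288<3.2$, the theorem follows.

}

\end{document}
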